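# Causal Lifting by Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Cotta, Bevilacqua, Ahmed and Ribeiro concerns path-dependent causal models of graphs with four mechanism invariances. It says that an intervention in a node pair acts through the pair's automorphism orbit, so that isomorphic pairs with equally distributed noise have equally distributed outcomes. Their proof forms a quotient of the space of hidden histories and argues that it is in bijection with the set of orbits.

We give a proof in two equations that needs neither the quotient nor the bijection. We relabel the nodes canonically: the mechanism ignores the relabeling, and the model's uniform shuffle absorbs it. The proof covers the whole family of models, including those that overwrite links, where the bijection can fail. It also shows that lifting needs only two of the four invariances.

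## 1 Introduction

Since Fisher's *The Design of Experiments* [4], statisticians have known that a random shuffle can supply a symmetry which the shuffled objects lack. Two cups of tea may differ in many unknown ways. Once the cups are served in random order, however, the first and the second have the same distribution.

Networks offer a similar situation. Two pairs of users may occupy indistinguishable positions in today's friendship graph, although one pair were once friends and the other never met. Will a recommendation have the same effect on both? Cotta et al. [2, Theorem 2] give conditions under which it does, in distribution, and call this property *interventional lifting*. Their proof sets out to show that indistinguishable pairs have equivalent pasts. Our key observation is that equally *distributed* pasts are enough. These come for free, because the model shuffles the node identifiers before showing us the graph.

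**Task setup.** We observe a graph $G$ with adjacency $A$ at time $t_0$. A *probe* in a node pair $e$ is the intervention that makes the model generate this pair at time $t_1>t_0$. Its potential outcome is $Y_e$. In [2] the probed pair $(I,J)$ is drawn by a policy that sees only $G$. Conditioning on $(I,J)$ as well as on $G$ therefore changes no law below, and we work with a fixed $e$.

**Contributions.**

A. We prove both parts of [2, Theorem 2] directly from the definition of the model, without using any outside result (Theorem 1). The proof is in Appendix A.1.

B. We show that time exchangeability and non-link ignorability are not needed for lifting (Corollary 2).

C. We give a two-node model on which the bijection in the original proof fails (Proposition 1). The theorem holds for such models, and our proof covers them with no extra step.

## 2 Existing Lifting Literature

**The original proof.** The only earlier proof we know is the one in [2]. It defines an equivalence relation on histories and factors the mechanism through the quotient. It then argues that the map from classes to orbits is surjective and injective, encodes orbits as vectors, and inverts both maps. We keep the model, the assumptions and the aim of writing a structural equation on orbits, but we write that equation explicitly. Cotta et al. also use the shuffle to prove that the observed graph is exchangeable [2, Theorem 1(i)]. We apply the same observation to the graph and its history jointly.

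**Canonical forms.** Evaluating an invariant function at an orbit representative is a classical device. Bloem-Reddy and Teh [1] use canonical forms, and the permutations that produce them, to represent invariant and equivariant conditional distributions on graphs. Definition 1 is an instance of their construction. We do not need their representation theorems.

**Random labels.** Crane and Xu [3] label a growing tree uniformly at random and study the law of its hidden history given the final tree. This is the closest precedent for our second equation. Their goal is to infer the history, while ours is to compare interventions.

**Other symmetries in causal inference.** Luttermann et al. [5] use lifting to speed up the computation of causal effects in relational models. Rabel and Runge [6] base identification from non-i.i.d. data on symmetries of mechanisms. Both work with models different from the one considered here.

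## 3 Canonical Relabeling

Adjacency entries lie in a finite set $\mathbb A$, in which $\mathbf 0$ means "no link". The symmetric group $S_n$ acts on node pairs, and on adjacencies $a\in\mathbb A^{n\times n}$ by $(\tau\cdot a)_{\tau\cdot e}=a_e$. We write

$$\mathrm{Aut}(a)=\{\pi\in S_n:\pi\cdot a=a\},\qquad \mathcal O_e=\{\pi\cdot e:\pi\in\mathrm{Aut}(a)\}.$$

Fix a total order on $\mathbb A$, and order tuples, arrays and permutations lexicographically.

**Definition 1 (Canonical form).** The *canonical form* $(a^*,e^*)$ of $(a,e)$ is the least element of $\{(\tau\cdot a,\tau\cdot e):\tau\in S_n\}$. The *canonical relabeling* is the least $\tau$ that attains it.

Adjacencies are compared first, so $a^*$ does not depend on $e$. Moreover, $(a,e)$ and $(a,e')$ lie in the same $S_n$-orbit exactly when $e'\in\mathcal O_e$. Hence

$$\mathbf W_{\mathcal O_e}:=(a^*,e^*)$$

is a well-defined label of the orbit $\mathcal O_e$.

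## 4 Interventional Lifting for Link Prediction

We first recall the model and the assumptions of [2], and then state the theorem.

### 4.1 The family of causal models

At each step $t$, a model chooses a node pair $\mathcal E^{(t)}$ and gives it a value $\mathcal X^{(t)}\in\mathbb A$. The pair depends on the past and on noise. The value is computed by a measurable mechanism $f^{(t)}_{\mathcal X}$ from the past, the pair and a noise variable $U^{(t)}$. This variable is drawn afresh from a law that depends on $\mathcal E^{(t)}$ and on $U^{(1)},\dots,U^{(t-1)}$. The first pair is $(1,1)$, and each step introduces at most one new node, which takes the next unused identifier.

We call $(\mathcal E^{(t)},\mathcal X^{(t)})$ a *record*, and a *link record* if its value is not $\mathbf 0$. The *history* $H$ is the list of the first $t_0$ records. We will use nothing about its law.

For a history $z$, let $\mathrm{adj}(z)$ give each pair its last recorded value, or $\mathbf 0$ if it has none. If $H$ has $n$ nodes, we observe

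$$A=\sigma\cdot\mathrm{adj}(H),\qquad\text{where }\sigma\text{ is uniform on }S_n\text{ given }H.$$

Thus the observed pair $e$ is the hidden pair $\sigma^{-1}\cdot e$. Permutations act on histories by renaming nodes, and $\mathrm{adj}(\tau\cdot z)=\tau\cdot\mathrm{adj}(z)$. For undirected graphs, records carry unordered pairs and nothing below changes.

A pair may be generated more than once. A link record is *overwritten* if a later record has the same pair. We write $\mathrm{old}(z)$ for the multiset of overwritten link records of $z$.

### 4.2 Mechanism invariances

Write $f(z,p,u)$ for the mechanism $f^{(t_0+1)}_{\mathcal X}$ applied to a list of records $z$, a pair $p$ and noise $u$. As in [2], it accepts lists of any length up to $t_0$. Let $U_e$ be the value of $U^{(t_0+1)}$ under a probe in $e$. In Assumptions 2–4, $z$ has length $t_0$ and $n$ nodes.

**Assumption 1 (Time gap ignorability).** A probe at time $t_1$ has the outcome it would have at time $t_0+1$, that is, $Y_e=f(H,\sigma^{-1}\cdot e,U_e)$.

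**Assumption 2 (Time exchangeability).** Reordering the records of $z$ does not change $f(z,p,u)$.

**Assumption 3 (Non-link ignorability).** Deleting all records of value $\mathbf 0$ from $z$ does not change $f(z,p,u)$.

**Assumption 4 (Identifier exchangeability).** $f(\tau\cdot z,\tau\cdot p,u)=f(z,p,u)$ for all $\tau\in S_n$.

The last hypothesis of [2] is *exogenous independence*: given the probed pair, the law from which $U^{(t_0+1)}$ is drawn does not depend on the earlier noise. Calling this law $\nu_e$, we have

$$P(U_e\mid H,\sigma)=\nu_e. \tag{1}$$

Appendix B covers noise laws indexed by hidden identifiers, as well as real-valued attributes.

### 4.3 Lifting a single probe

For pairs $e,e'$ in an orbit $\mathcal O$ of the observed graph, the causal DAG of [2] has the arrows

$$e\to\mathbf W_{\mathcal O},\qquad e\to\mathcal U_e,\qquad \mathbf W_{\mathcal O}\to Y_e\leftarrow\mathcal U_e,\qquad \mathcal U_e\leftrightarrow\mathcal U_{e'}.$$

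In words, given $G$, each outcome is produced from a variable shared by the orbit and an exogenous variable of the pair. The exogenous variables of different pairs may be dependent. We call this the *orbit DAG*.

We can name its variables explicitly. With $\tau$ the canonical relabeling of $(A,e)$, put

$$H_e:=\tau\sigma\cdot H,\qquad R_e:=\mathrm{old}(H_e),\qquad \mathcal U_e:=(U_e,R_e).$$

**Theorem 1 (Interventional lifting; Theorem 2 of [2]).** *Suppose Assumptions 1–4 and exogenous independence hold.*

*i. The orbit DAG describes the probes. Precisely, there is one measurable map $h$ such that, for all pairs $e$ simultaneously,*

$$Y_e=h(\mathbf W_{\mathcal O_e},\mathcal U_e). \tag{2}$$

*Moreover, $P(\mathcal U_e\mid G)=\nu_e\otimes\kappa_G$ for a law $\kappa_G$ that does not depend on $e$.*

*ii. Let $\pi\in\mathrm{Aut}(G)$, and suppose $\mathcal U_e$ and $\mathcal U_{\pi\cdot e}$ have the same law given $G$, or equivalently $\nu_e=\nu_{\pi\cdot e}$. Then*

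$$P(Y_e\mid G)=P(Y_{\pi\cdot e}\mid G).$$

By the equivalence in (ii), carrying $R_e$ in the exogenous variable adds no hypothesis. One can also keep the model's own noise $U_e$ as the exogenous variable, as the proof in [2] does.

**Corollary 1 (The orbit DAG with the original noise).** *Assume the hypotheses of Theorem 1.*

*a. If no link is ever overwritten, then $Y_e$ is a fixed function of $\mathbf W_{\mathcal O_e}$ and $U_e$.*

*b. In every model, there are a measurable map $h'$ and latent orbit variables $\mathbf W'_{\mathcal O}$, independent of the noise $(U_e)_e$ given $G$, such that for each pair $e$*

$$P(U_e,Y_e\mid G)=P\big(U_e,\,h'(\mathbf W'_{\mathcal O_e},U_e)\mid G\big).$$

## 5 The Role of the Hidden History

### 5.1 Two invariances are enough for lifting

Assumptions 2 and 3 serve only to reduce the hidden input of the mechanism from the whole history to its overwritten links.

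**Corollary 2.** *Without Assumptions 2 and 3, Theorem 1 holds with $\mathcal U_e:=(U_e,H_e)$. In particular, for $\pi\in\mathrm{Aut}(G)$, the equality $\nu_e=\nu_{\pi\cdot e}$ still implies $P(Y_e\mid G)=P(Y_{\pi\cdot e}\mid G)$.*

### 5.2 The orbit does not determine the history

The injectivity step in [2] asserts that two probed histories with the same observed orbit agree up to renaming, reordering and deleting non-links. This would give (2) without $R_e$ in every model. Overwritten links prevent it.

**Proposition 1.** *There is a model satisfying the hypotheses of Theorem 1 in which all the $U_e$ equal the same constant, yet two pairs in one orbit always have different outcomes. Hence (2) can fail with $U_e$ in place of $\mathcal U_e$, however $h$ and the orbit variable are chosen.*

## 6 Conclusions

Interventional lifting rests on two facts: the mechanism ignores the names of the nodes, and those names are uniformly random. A canonical relabeling uses both at once, so hidden histories never have to be classified or recovered from the graph.

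## Appendix A: Interventional Lifting for Link Prediction

We write $\mathrm{links}(a)=\{(p,a_p):a_p\ne\mathbf 0\}$. The symbol $\uplus$ denotes the union of multisets with multiplicities added, and $\mathrm{sort}$ lists a multiset in increasing order.

### A.1 Proof of Theorem 1

Fix an $n$-node adjacency $a$ of positive probability and a pair $e$. Let $\tau$, $a^*$ and $e^*$ be as in Definition 1. In particular, $\tau$ is not random.

**i.** *The mechanism ignores the relabeling.* On the event $A=a$, the history $H_e=\tau\sigma\cdot H$ has adjacency $a^*$. Each of its link records is either the last record of its pair or overwritten, so these records form the multiset $\mathrm{links}(a^*)\uplus R_e$. Start from Assumption 1, rename by $\tau\sigma$ (Assumption 4), sort the records (Assumption 2), and delete the non-links (Assumption 3):

$$Y_e=f(H,\sigma^{-1}\cdot e,U_e)=f(H_e,e^*,U_e)=f\big(\mathrm{sort}(\mathrm{links}(a^*)\uplus R_e),\,e^*,\,U_e\big). \tag{3}$$

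The last expression is a fixed function $h$ of $\mathbf W_{\mathcal O_e}=(a^*,e^*)$ and $\mathcal U_e=(U_e,R_e)$. It is measurable because $f$ is, and all arguments other than $U_e$ range over finite sets. This proves (2).

*The shuffle absorbs the relabeling.* Given a history $H$ with $n$ nodes, $\sigma$ is uniform on $S_n$, and so is $\tau\sigma$. Hence, on the event that there are $n$ nodes, $(H,\tau\sigma,\tau\cdot A)$ has the same law as $(H,\sigma,A)$. Conditioning on the last coordinate being $a^*$ gives

$$P(H,\tau\sigma\mid A=a)=P(H,\sigma\mid A=a^*). \tag{4}$$

So, given $A=a$, the law $\kappa_G$ of $R_e=\mathrm{old}(\tau\sigma\cdot H)$ depends only on $a^*$, and not on $e$. Since $A$ and $R_e$ are functions of $(H,\sigma)$, equation (1) yields $P(\mathcal U_e\mid G)=\nu_e\otimes\kappa_G$.

**ii.** The product formula gives the stated equivalence. By (2), $Y_e$ and $Y_{\pi\cdot e}$ are the images of $\mathcal U_e$ and $\mathcal U_{\pi\cdot e}$ under the same map $h(\mathbf W_{\mathcal O_e},\cdot)$, which is not random given $G$. Equal laws have equal images. ∎

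### A.2 Proof of Corollary 1

For (a), put $R_e=\varnothing$ in (2).

For (b), given $G$, draw $R\sim\kappa_G$ independently of everything else. Set $\mathbf W'_{\mathcal O}=(\mathbf W_{\mathcal O},R)$ and $h'((w,r),u)=h(w,(u,r))$. Given $G$, both $(U_e,R)$ and $(U_e,R_e)$ have law $\nu_e\otimes\kappa_G$, so the claim follows from (2). ∎

### A.3 Proof of Corollary 2

Stop (3) at $f(H_e,e^*,U_e)$, which uses only Assumptions 1 and 4. By (4), the law of $H_e$ given $G$ does not depend on $e$. The rest of the proof is unchanged. ∎

### A.4 Proof of Proposition 1

Take directed graphs, $\mathbb A=\{0,1\}$, $t_0=3$, $t_1=4$ and constant noise. Let the history always be

$$H=\big(((1,1),0),\ ((1,2),1),\ ((1,2),0)\big).$$

Let $f(z,p,u)$ be $1$ if the record $(p,1)$ occurs in $z$, and $0$ otherwise. Assumption 1 holds because $t_1=t_0+1$, and (1) holds because the noise is constant. Whether $(p,1)$ occurs is unaffected by reordering $z$, deleting its non-links, or renaming $z$ and $p$ together. So Assumptions 2–4 hold too.

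The observed graph has two nodes and no links, so $(1,2)$ and $(2,1)$ form an orbit. Yet $(Y_{(1,2)},Y_{(2,1)})$ equals $(1,0)$ when $\sigma$ is the identity, and $(0,1)$ otherwise. ∎

Each of the two outcomes is a fair coin, in agreement with Theorem 1(ii).

## Appendix B: Other Conventions for the Model

**Noise indexed by hidden identifiers.** Cotta et al. use one symbol for a probed pair and for its hidden name. In (1) we indexed the noise law by the observed name. Suppose instead that $P(U_e\mid H,\sigma)=\nu_{\sigma^{-1}\cdot e}$.

Equation (3), and with it the orbit DAG, is unaffected. Both $R_e$ and $\sigma^{-1}\cdot e=(\tau\sigma)^{-1}\cdot e^*$ are functions of $(H,\tau\sigma)$ and $e^*$. By (4), the law of $\mathcal U_e$ given $G$ then depends only on $(a^*,e^*)$, although it need not be a product. It is therefore constant on each orbit, and the conclusion of Theorem 1(ii) holds with no symmetry hypothesis on the noise.

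**Real-valued attributes.** The proof also applies when $\mathbb A$ is a Borel subset of $\mathbb R^k$, ordered lexicographically. Sorting and taking minima of finite lists are measurable operations, so $h$ is measurable. For each fixed $\tau$, equation (4) holds for almost every $a$, with $\tau\cdot a$ in place of $a^*$. There are only finitely many $\tau$, so all the conditional statements hold for almost every observed graph.

## Appendix C: Limitations and Possible Extensions

Theorem 1 does not make the outcomes of different probes independent. The estimators of [2] additionally assume i.i.d. exogenous variables. When links can be overwritten, it is not enough to assume this for the $U_e$ alone. In Proposition 1 the $U_e$ are constant, hence i.i.d., yet the two outcomes never agree, whereas conditionally i.i.d. binary outcomes agree with probability at least $1/2$. It would be useful to find natural conditions on models with overwritten links under which distant probes are approximately independent.
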